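\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A short analysis of tree-projected gradient descent]{A short proof of
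the estimation guarantee for tree-projected gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Xu, Fan, and Negahban that tree-projected gradient
descent approaches a gradient-sparse parameter at a linear rate, up to
statistical and discretization errors. We give a short, self-contained proof
with the same hypotheses and constants. It rests on an approximate version,
for the discretized tree projection, of the obtuse-angle inequality for
projections onto convex sets. We obtain this inequality by testing the
projection against vectors that lie coordinatewise between it and the true
parameter. The argument needs no auxiliary minimization problems and no
control of the range of the gradient steps. As a by-product, it gives a smaller
contraction factor and a smaller statistical error.
\end{abstract}

\maketitle

\section{Introduction}

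We consider the problem of recovering a vector $\btheta^*\in\R^p$ that is
piecewise constant on a known connected graph $G=(V,E)$, with
$V=\{1,\ldots,p\}$. Write
\[\nabla_G\btheta=\big(\theta_i-\theta_j:(i,j)\in E\big),\]
and say that $\btheta$ \emph{jumps} on the edge $(i,j)$ if
$\theta_i\neq\theta_j$. The number of jumps $\|\nabla_G\btheta^*\|_0$ is
assumed to be at most $s^*$. The data $Z_1^n$ enter through a differentiable
loss $\cL(\btheta)=\cL(\btheta;Z_1^n)$, and are held fixed throughout.

For this problem, Xu, Fan, and Negahban \cite{XFN} introduced tree-projected
gradient descent (tree-PGD). Each iteration takes a gradient step and moves to
the nearest grid-valued vector with at most $S$ jumps on a low-degree tree.
Their main result, \cite[Theorem 3.5]{XFN}, is a deterministic bound
\[\|\btheta_\tau-\btheta^*\|_2\leq\Gamma^\tau\|\btheta^*\|_2+\Lambda\]
for the $\tau$th iterate, where $\Gamma<1$ and $\Lambda$ accounts for the noise
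and the grid spacing. In linear regression with subgaussian design and noise,
it leads to a squared error of order $\frac{s^*}{n}\log(1+\frac{p}{s^*})$ on
every graph. We restate this result as Theorem \ref{thm:main} and give a
simpler proof.

If $\bx$ is the projection of $\bu$ onto a closed convex set, then
$\langle\bu-\bx,\by-\bx\rangle\leq0$ for every $\by$ in the set. The reason is
that a small step from $\bx$ towards $\by$ stays in the set. Under a constraint
on the number of jumps, such a step may be infeasible, because it adds the
jumps of $\by$ to those of $\bx$. We pay for the new jumps by moving \emph{all
the way} to $\by$ on one block of the tree, which erases the jumps of $\bx$
there. Summing over a partition of the tree into $B$ such blocks gives
\begin{equation}\label{eq:key}
\langle\bu-\bx,\by-\bx\rangle\leq\frac{1}{1+\sqrt{B}}\|\by-\bx\|_2^2
+\frac{\delta}{2}\|\by-\bx\|_1,
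\end{equation}
where $\delta$ is the grid spacing. Given (\ref{eq:key}), the theorem follows
in a few lines, much as it would for a convex constraint.

\subsection{Related literature}\hfill

{\bf Coordinate-sparse estimation: } Jain, Tewari, and Kar \cite{JTK} showed
that hard thresholding can handle any restricted condition number if the
working sparsity is a large enough multiple of the true sparsity. Shen and Li
\cite{SL} found the sharp expansion factor of this operator. Liu and Barber
\cite{LB} analyzed thresholding operators through their \emph{relative
concavity}, which is the best constant in an inequality of the form
(\ref{eq:key}) with $\delta=0$. Barber and Ha \cite{BH} had earlier related
inequalities of this type to the approximate feasibility of convex
combinations. We adopt this point of view. The device of bounding a squared
error by an inner product and cancelling one factor is also familiar from hard
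thresholding; see \cite[Chapter 6]{FR}.

{\bf Gradient-sparse estimation: } The closest work is \cite{XFN}, which
contains the only earlier proof of Theorem \ref{thm:main} known to us. From the
proof of its Lemma 3.6 we take the idea of cutting the tree greedily into
blocks and copying the sparser vector on one block. The reduction from $G$ to a
tree (Lemma \ref{lem:tree}) is due to Padilla et al.\ \cite{PSST} for paths and
to \cite{XFN} in general. We include their argument for completeness.

{\bf Our contributions: } The new ingredient is the inequality (\ref{eq:key})
for the tree projection, proved with comparison vectors that interpolate
between $\bx$ and $\by$. It makes four parts of the proof in
\cite[Appendices B and C]{XFN} unnecessary.
\begin{enumerate}
\item That proof builds its comparison vectors from the projection of $\bu$
onto a subspace adapted to three partitions. They may jump on the boundary of
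every block, so the number of blocks has to be bounded from both sides. Ours
involve only the boundary of one block. The refined subspace and the balancing
at scale $\sqrt{S}$ disappear.
\item It treats the grid by repeating the comparison with a second,
undiscretized projection. We use only the projection that the algorithm
computes.
\item It introduces the minimizer of the loss over a subspace, and proves two
estimates for this minimizer. We compare the iterates directly with $\btheta^*$.
\item It couples the error recursion with an induction in $\ell_\infty$, to
keep every gradient step within the range of the grid. Our comparison vectors
are in that range automatically, wherever the gradient step lands.
\end{enumerate}
We also use two standard tools: rounding with a common random threshold, as in
\cite{BTV}, and the three-point identity for Bregman divergences \cite{CT}.
Everything we need is proved below.

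\section{Tree-projected gradient descent algorithm}

We recall the algorithm of \cite{XFN}. Its parameters are a degree bound
$d_{\max}\geq2$, a sparsity level $S$, a step size $\eta$, a number of
iterations $\tau$, and a grid
\[\Delta=\{\Delta_{\min},\Delta_{\min}+\delta,\ldots,\Delta_{\max}\}.\]

\subsection{Tree construction}

Each of the trees $T_1,\ldots,T_\tau$ is obtained as follows, with arbitrary
choices each time. Take a spanning tree $\tilde{T}$ of $G$, and order its
vertices and edges by their first appearance in a depth-first search. At each
vertex $v$, every incident edge after the first $d_{\max}$ leads to a child $w$
of $v$. Replace each such edge $(v,w)$ by $(w',w)$, where $w'$ is the vertex
immediately before $w$ in the order. Call the resulting graph $T$.

\begin{lemma}[\cite{PSST,XFN}]\label{lem:tree}
The graph $T$ is a tree on $V$ with degrees at most $d_{\max}$, and
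$\|\nabla_T\btheta\|_0\leq2\|\nabla_G\btheta\|_0$ for all $\btheta\in\R^p$.
\end{lemma}

\subsection{Projected gradient approximation}

For a tree $T$ on $V$, let
\[\cC_T=\{\btheta\in\Delta^p:\|\nabla_T\btheta\|_0\leq S\}.\]
Starting from $\btheta_0=0$, tree-PGD computes
\[\bu_t=\btheta_{t-1}-\eta\nabla\cL(\btheta_{t-1}),\qquad
\btheta_t\in\argmin_{\btheta\in\cC_{T_t}}\|\bu_t-\btheta\|_2,
\qquad t=1,\ldots,\tau.\]
Ties may be broken in any way. The dynamic program that finds $\btheta_t$ plays
no role in the error bound.

\section{Main theorem}

The assumptions on the loss are those of \cite{XFN}. They concern the following
subspaces.

\begin{definition}
Let $T_1,T_2$ be trees on $V$. For $j=1,2$, let $\cP_j$ be a partition of $V$
such that at most $S'$ edges of $T_j$ join different parts, and let $K_j$ be
the space of vectors that are constant on each part of $\cP_j$. We call
$K=K_1+K_2$ a {\bf cut subspace} for $(T_1,T_2)$ at level $S'$.
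\end{definition}

\begin{definition}[cRSC, cRSS, and cPGB]
The loss has {\bf cut-restricted strong convexity and smoothness} (cRSC and
cRSS) for $(T_1,T_2)$ at level $S'$, with constants $0<\alpha\leq L$, if every
such cut subspace $K$ satisfies
\begin{equation}\label{eq:rsc}
\frac{\alpha}{2}\|\ba-\bb\|_2^2\leq
\cL(\ba)-\cL(\bb)-\langle\nabla\cL(\bb),\ba-\bb\rangle
\leq\frac{L}{2}\|\ba-\bb\|_2^2\qquad\text{for all }\ba,\bb\in K.
\end{equation}
It has the {\bf cut-projected gradient bound} (cPGB) $\Phi(S')$ at $\btheta^*$
if $\|\bP_K\nabla\cL(\btheta^*)\|_2\leq\Phi(S')$ for every such $K$, where
$\bP_K$ denotes orthogonal projection onto $K$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3.5]{XFN}}]\label{thm:main}
Let $\|\nabla_G\btheta^*\|_0\leq s^*$ with $s^*>0$, and let $S=\kappa s^*$
satisfy $S>2s^*+\sqrt{S}$. Put $S'=S+2s^*+\max(\sqrt{S},d_{\max})$ and
$T_0=T_1$. Assume that for each pair $(T_{t-1},T_t)$, $1\leq t\leq\tau$, and at
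level $S'$,
\begin{enumerate}
\item $\cL$ has cRSC and cRSS with constants $\alpha$ and $L$;
\item $\cL$ has the cPGB $\Phi(S')$ at $\btheta^*$.
\end{enumerate}
Set
\begin{gather*}
\gamma=\sqrt{\frac{(d_{\max}-1)(2s^*+\sqrt{S}+1)+1}{S-2s^*-\sqrt{S}}},\qquad
\Gamma=(1+\gamma)\sqrt{1-\frac{\alpha}{L}},\\
\Lambda=\frac{1}{1-\Gamma}
\left(\frac{4(1+\gamma)}{\alpha}\Phi(S')+\delta\sqrt{p}\right),
\end{gather*}
and assume $\Gamma<1$. If tree-PGD is run with $\eta=1/L$, $\btheta_0=0$, and
\[-\Delta_{\min},\ \Delta_{\max}\ \geq\
\tfrac{1}{L}\|\nabla\cL(\btheta^*)\|_\infty+3\|\btheta^*\|_2+2\Lambda,\]
then
\[\|\btheta_\tau-\btheta^*\|_2\leq\Gamma^\tau\|\btheta^*\|_2+\Lambda.\]
\end{theorem}

\subsection{Proof overview}

All that we need about the projection is the following lemma. It places no
condition on $\bu$, and $\by$ need not be grid-valued.

\begin{lemma}\label{lem:key}
Let $T$ be a tree on $V$ with degrees at most $d_{\max}$, let $1\leq s\leq S$
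be integers, and put
\[m=(d_{\max}-1)s+1,\qquad B=1+\lfloor(S-s)/m\rfloor.\]
Let $\bu\in\R^p$, and let $\bx$ be a point of $\cC_T$ nearest to $\bu$. Then
(\ref{eq:key}) holds for every $\by\in[\Delta_{\min},\Delta_{\max}]^p$ with
$\|\nabla_T\by\|_0\leq s$.
\end{lemma}

Write $r_t=\|\btheta_t-\btheta^*\|_2$. With
$(\bu,\bx,\by)=(\bu_t,\btheta_t,\btheta^*)$, the lemma bounds $r_t^2$ in terms
of $\langle\bu_t-\btheta^*,\btheta_t-\btheta^*\rangle$. The vectors
$\btheta_{t-1},\btheta_t,\btheta^*$ lie in one cut subspace, so the assumptions
on the loss control this inner product directly. Cancelling a factor $r_t$
gives
\begin{equation}\label{eq:recursion}
r_t\leq\Big(1+\frac{1}{\sqrt{B}}\Big)
\left[\Big(1-\frac{\alpha}{L}\Big)r_{t-1}+\frac{\Phi(S')}{L}
+\frac{\delta\sqrt{p}}{2}\right].
\end{equation}
The theorem follows because $1/\sqrt{B}\leq\min(1,\gamma)$. Complete proofs are
in Appendices \ref{app:tree}--\ref{app:main}.

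\section{Discussion}

The proof gives somewhat more than Theorem \ref{thm:main}. The recursion
(\ref{eq:recursion}) uses the assumptions on the loss only at level $S+2s^*$,
and it does not use $\Gamma<1$. Of the grid it requires only that
$[\Delta_{\min},\Delta_{\max}]$ contain the entries of $\btheta^*$. Thus a
parameter with bounded entries can be estimated on a grid of bounded range.

The constants also improve. Suppose $S$ is large enough that
$B\geq4(L/\alpha)^2$. Then $1+1/\sqrt{B}\leq3/2$, and the coefficient of
$r_{t-1}$ in (\ref{eq:recursion}) is at most $1-\alpha/(2L)$. Hence
\[\|\btheta_\tau-\btheta^*\|_2\leq
\Big(1-\frac{\alpha}{2L}\Big)^\tau\|\btheta^*\|_2
+\frac{3\Phi(S')}{\alpha}+\frac{3L}{2\alpha}\,\delta\sqrt{p}.\]
By comparison, $1-\Gamma\leq\alpha/L$, so the statistical term in $\Lambda$ is
at least $4L\Phi(S')/\alpha^2$. The bound above saves a factor of the condition
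number $L/\alpha$ in that term.

\appendix

\section{Correctness of the tree construction}\label{app:tree}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
In $T$, as in $\tilde{T}$, each vertex other than the first has exactly one
earlier neighbor, its parent. So $T$ is a tree. Since $d_{\max}\geq2$, a
reattached vertex $w$ is not a first child, and hence $w'$ has no children in
$\tilde{T}$. Such a vertex $w'$ gains only the child $w$, and has degree $2$ in
$T$. Every other vertex gains no children and is left with degree at most
$d_{\max}$.

The part of the depth-first walk from the first visit of $w'$ to the first
visit of $w$ passes through the parent of $w$ in $T$, whether or not $w$ was
reattached. If $\btheta$ jumps between $w$ and this parent, it therefore jumps
at some step of this part of the walk. Different vertices $w$ use disjoint sets
of steps, and the walk crosses each edge of $\tilde{T}\subseteq G$ at most
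twice. Hence $\|\nabla_T\btheta\|_0\leq2\|\nabla_G\btheta\|_0$.
\end{proof}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

We begin with the blocks. Let $T,s,m$ be as in Lemma \ref{lem:key}. Given a set
$F$ of edges of $T$, define for $A\subseteq V$
\[g(A)=\#\{\text{edges of $T$ with both ends in $A$}\}
-\#\{\text{edges of $F$ with at least one end in $A$}\}.\]

\begin{lemma}\label{lem:blocks}
If $g(V)\geq s+(k-1)m$ for an integer $k\geq1$, then $V$ has a partition into
$k$ sets, each with $g\geq s$.
\end{lemma}

\begin{proof}
Root $T$ at a leaf, so that each vertex has at most $d_{\max}-1$ children. We
prove the statement by induction on $k$, with $V$ replaced by any connected set
$R$ containing the root. The case $k=1$ is trivial, so let $k\geq2$.

For $v\in R$, let $A_v$ consist of $v$ and its descendants in $R$. Choose $v$
as far from the root as possible with $g(A_v)\geq s$; the root itself satisfies
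this inequality. Let $\varepsilon=1$ if $v$ is joined to a parent by an edge of
$F$, and $\varepsilon=0$ otherwise. As $w$ ranges over the children of $v$ in
$R$, no edge meets two of the sets $A_w$, and the parent edge of $v$ meets none
of them. Since $g(A_w)\leq s-1$ for each such $w$,
\[g(A_v)+\varepsilon\leq\sum_w\big(g(A_w)+1\big)\leq(d_{\max}-1)s=m-1.\]
In particular $g(A_v)<g(R)$, so $v$ is not the root. The set $R\setminus A_v$
is connected, contains the root, and is joined to $A_v$ only by the parent edge
of $v$. Therefore
\[g(R\setminus A_v)=g(R)-g(A_v)-\varepsilon-1\geq g(R)-m\geq s+(k-2)m.\]
Take $A_v$ as one set and apply the induction hypothesis to $R\setminus A_v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Call a vector \emph{admissible} if it lies in
$[\Delta_{\min},\Delta_{\max}]^p$ and has at most $S$ jumps on $T$.

\emph{Rounding.} Let $\bv$ be admissible. Draw a single $U$ uniformly from
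$[0,1)$, and for all $i$ put
\[z_i=\Delta_{\min}+\delta\big\lfloor(v_i-\Delta_{\min})/\delta+U\big\rfloor.\]
Equal coordinates stay equal, so $\bz\in\cC_T$. We have $\E z_i=v_i$. If $q$ is
the fractional part of $(v_i-\Delta_{\min})/\delta$, then
$\Var z_i=\delta^2q(1-q)\leq\delta|v_i-x_i|$, because $x_i$ is a grid point.
By the optimality of $\bx$,
\[\|\bu-\bx\|_2^2\leq\E\|\bu-\bz\|_2^2
\leq\|\bu-\bv\|_2^2+\delta\|\bv-\bx\|_1.\]
Expanding the square gives
\begin{equation}\label{eq:test}
2\langle\bu-\bx,\bv-\bx\rangle\leq\|\bv-\bx\|_2^2+\delta\|\bv-\bx\|_1.
\end{equation}

\emph{Comparison vectors.} Let $\lambda=1/(1+\sqrt{B})$. For a partition of $V$
into sets $V_1,\ldots,V_B$, possibly empty, define $\bv^1,\ldots,\bv^B$ by
\[v^b_i=\begin{cases}
y_i&\text{if }i\in V_b,\\
x_i+\lambda(y_i-x_i)&\text{if }i\notin V_b.
\end{cases}\]
Each $v_i^b$ lies between $x_i$ and $y_i$, and hence in
$[\Delta_{\min},\Delta_{\max}]$. We choose the partition so that every $\bv^b$
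is admissible. If $S\geq p-1$, any partition will do. Otherwise, let $F$ be a
set of exactly $p-1-S$ edges on which $\bx$ does not jump. Then
$g(V)=S\geq s+(B-1)m$, so Lemma \ref{lem:blocks} gives a partition with
$g(V_b)\geq s$ for all $b$. Consider the edges with both ends in $V_b$,
together with the edges of $F$ with no end in $V_b$. There are
$|F|+g(V_b)\geq|F|+s$ of these, and $\bv^b$ can jump on one of them only if
$\by$ does. So $\bv^b$ has at most $p-1-|F|=S$ jumps, as required.

\emph{Summation.} For each $i$, the difference $v_i^b-x_i$ equals $y_i-x_i$ for
one value of $b$, and $\lambda(y_i-x_i)$ for the other $B-1$ values. Moreover,
\[1+(B-1)\lambda=\sqrt{B},\qquad 1+(B-1)\lambda^2=2\lambda\sqrt{B}.\]
Summing (\ref{eq:test}) over $\bv=\bv^1,\ldots,\bv^B$ therefore yields
\[2\sqrt{B}\,\langle\bu-\bx,\by-\bx\rangle\leq
2\lambda\sqrt{B}\,\|\by-\bx\|_2^2+\delta\sqrt{B}\,\|\by-\bx\|_1.\]
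Dividing by $2\sqrt{B}$ gives (\ref{eq:key}).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\mu=1-\alpha/L$ and
$f(\btheta)=\frac12\|\btheta\|_2^2-\frac1L\cL(\btheta)$, so that
$\bu_t=\nabla f(\btheta_{t-1})$. We first record the usual contraction property
of a gradient step.

\begin{lemma}\label{lem:step}
If (\ref{eq:rsc}) holds on a subspace $K$, then for all $\ba,\bb,\bc\in K$,
\[\langle\nabla f(\ba)-\nabla f(\bb),\bc\rangle
\leq\mu\|\ba-\bb\|_2\|\bc\|_2.\]
\end{lemma}

\begin{proof}
The claim is trivial if $\ba=\bb$ or $\bc=0$. Otherwise, rescale $\bc$ so that
$\|\bc\|_2=\|\ba-\bb\|_2$. By (\ref{eq:rsc}), the function
$D(\ba,\bb)=f(\ba)-f(\bb)-\langle\nabla f(\bb),\ba-\bb\rangle$ lies between $0$
and $\frac{\mu}{2}\|\ba-\bb\|_2^2$ on $K\times K$. Hence
\[\langle\nabla f(\ba)-\nabla f(\bb),\bc\rangle
=D(\bb+\bc,\bb)+D(\bb,\ba)-D(\bb+\bc,\ba)
\leq\tfrac{\mu}{2}\big(\|\bc\|_2^2+\|\ba-\bb\|_2^2\big),\]
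and the right side equals $\mu\|\ba-\bb\|_2\|\bc\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $1\leq t\leq\tau$. By Lemma \ref{lem:tree}, $\btheta^*$ has at most $2s^*$
jumps on $T_t$. Cut $T_{t-1}$ at the jumps of $\btheta_{t-1}$, and cut $T_t$ at
the jumps of $\btheta_t$ and $\btheta^*$. Each tree loses at most
$S+2s^*\leq S'$ edges, so the two partitions into components define a cut
subspace $K$ at level $S'$ containing $\btheta_{t-1}$, $\btheta_t$, and
$\btheta^*$. Since
\[\bu_t-\btheta^*=\nabla f(\btheta_{t-1})-\nabla f(\btheta^*)
-\tfrac1L\nabla\cL(\btheta^*),\]
Lemma \ref{lem:step} and the cPGB give
\begin{equation}\label{eq:gradient}
\langle\bu_t-\btheta^*,\btheta_t-\btheta^*\rangle
\leq\big(\mu r_{t-1}+\Phi(S')/L\big)\,r_t.
\end{equation}

The condition on the grid implies
$\btheta^*\in[\Delta_{\min},\Delta_{\max}]^p$. Apply Lemma \ref{lem:key} on
$T_t$ with $(\bu,\bx,\by)=(\bu_t,\btheta_t,\btheta^*)$ and with the integer
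levels $s=\lceil2s^*\rceil$ and $\lfloor S\rfloor$. These satisfy
$1\leq s\leq\lfloor S\rfloor$, because $S-2s^*>\sqrt{S}>1$. Using
$\|\cdot\|_1\leq\sqrt{p}\,\|\cdot\|_2$, we get
\begin{equation}\label{eq:projection}
r_t^2-\langle\bu_t-\btheta^*,\btheta_t-\btheta^*\rangle
=\langle\bu_t-\btheta_t,\btheta^*-\btheta_t\rangle
\leq\frac{r_t^2}{1+\sqrt{B}}+\frac{\delta\sqrt{p}}{2}\,r_t.
\end{equation}
Adding (\ref{eq:gradient}) and (\ref{eq:projection}), dividing by $r_t$, and
rearranging proves (\ref{eq:recursion}). (If $r_t=0$, then (\ref{eq:recursion})
is trivial.)

It remains to compare constants. We have $B\geq1$ and
\[B\geq\frac{\lfloor S\rfloor-s+1}{(d_{\max}-1)s+1}
\geq\frac{S-2s^*-1}{(d_{\max}-1)(2s^*+1)+1}\geq\frac{1}{\gamma^2}.\]
Also $\mu\leq\sqrt{\mu}$ and $1/L\leq4/\alpha$. So (\ref{eq:recursion}) implies
\[r_t\leq\Gamma r_{t-1}+\frac{4(1+\gamma)}{\alpha}\Phi(S')+\delta\sqrt{p}
=\Gamma r_{t-1}+(1-\Gamma)\Lambda.\]
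Iterating from $r_0=\|\btheta^*\|_2$ gives
$r_\tau\leq\Gamma^\tau\|\btheta^*\|_2+\Lambda$.
\end{proof}

\end{document}
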